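# Sets with Distinct Subset Products: The Order of the Third Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of integers has distinct subset products if no two of its subsets have the same product. In 1966, Erdős asked for the largest size $f(n)$ of such a subset of $\{1,\dots,n\}$. Raghavan recently proved that $f(n)-\pi(n)-\pi(n^{1/2})$ lies between $\frac13\pi(n^{1/3})-O(1)$ and $O(n^{5/12})$. In this paper, we close this gap by showing that the remainder is $\Theta(n^{1/3}/\log n)$, and we raise the constant in the lower bound from $1/3$ to $1/2$. We also find the order of the remainder for sets of squarefree integers, and for products in which factors may repeat. The question can be viewed as one of inferring hidden labels from a single log-loss score. The main new tool is a lower bound on the number of subgraphs of a graph that share one degree sequence.

## 1 Introduction

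The product of a set of primes reveals which primes were multiplied. Aggarwal et al. (2021) turned this fact into an attack on the log-loss metric. If the odds predicted for the $i$th datapoint equal the $i$th prime, then one exact score discloses every label in the dataset. Powers of primes do the same for $K$ classes. Their attack needs only the following property of the primes.

**Definition 1 ($K$-separating Set).** Let $K\ge2$. A finite set $A$ of positive integers is *$K$-separating* if the products $\prod_{a\in A}a^{\sigma_a}$ are distinct for distinct labelings $\sigma\in\{0,\dots,K-1\}^A$. We write $f_K(n)$ for the largest size of a $K$-separating subset of $[n]=\{1,\dots,n\}$.

For $K=2$, this is a classical notion.

**Definition 2 (Distinct Subset Products).** A set has *distinct subset products* if it is $2$-separating. We write $f(n)=f_2(n)$, and $h(n)$ for the same maximum over sets of squarefree integers.

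Let $\pi$ be the prime counting function. Erdős (1966) observed that the primes and their squares give $f(n)\ge\pi(n)+\pi(n^{1/2})$. He asked whether these two terms are correct, and he also considered what comes after them. Raghavan (2025) confirmed the two terms, but his bounds leave the exponent of the next term anywhere between $1/3$ and $5/12$. We determine the order of this term:
$$f(n)=\pi(n)+\pi(n^{1/2})+\Theta\big(\pi(n^{1/3})\big).\tag{1}$$

**Table 1.** Overview of our results. The remainder is the maximum size minus the main terms. The earlier bounds in the first two rows are due to Raghavan (2025). Those in the last row follow from $\pi(n)\le f_K(n)\le f(n)$. The last row holds uniformly for $3\le K\le 2^{\pi(n^{1/3})}$.

| Quantity | Main terms | Earlier range for the remainder | Remainder | Reference |
|---|---|---|---|---|
| $f(n)$ | $\pi(n)+\pi(n^{1/2})$ | $\frac13\pi(n^{1/3})-O(1)$ to $O(n^{5/12})$ | $\Theta(\pi(n^{1/3}))$ | Theorems 1, 4 |
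| $h(n)$ | $\pi(n)+\frac12\pi(n^{1/2})$ | $-o(\pi(n^{1/2}))$ to $O(n^{5/12})$ | $\Theta(\pi(n^{1/3}))$ | Theorems 2, 5 |
| $f_K(n)$ | $\pi(n)$ | $0$ to $O(\pi(n^{1/2}))$ | $\Theta(\pi(n^{1/3})/\log K)$ | Theorems 3, 6 |

**Overview of Our Results.** Table 1 summarizes what we prove. Our main result is the upper bound in (1). For the lower bound, a block of six integers improves the constant from $1/3$ to $1/2$.

We then consider two variants. For squarefree sets, even the sign of the remainder was unknown. We show that it is positive and has the same order as in (1). For $K\ge3$ classes, the term $\pi(n^{1/2})$ disappears, and we determine how the remainder depends on both $n$ and $K$. All three remainders are determined up to absolute constant factors. We do not determine those constants.

**Overview of Our Techniques.** As in the attack of Aggarwal et al. (2021), we treat a subset as a hidden labeling and read its score one prime at a time.

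- For the constructions, we replace single primes by small blocks of primes. In the multiclass case, the blocks force the coefficients of any relation to double at each step. This imitates the powers of two that Aggarwal et al. use to obtain distinct subset sums.
- For the upper bounds, we find many labelings on which the two largest prime factors of the elements contribute a constant to the score, as part of the data does in their bounded-precision attack. The other prime factors must then distinguish these labelings by themselves.
- By a counting argument on graphs, the number of such labelings is exponential in the excess of $|A|$ over the main terms. The other prime factors carry only $O(\pi(n^{1/3}))$ bits, because an integer with a large third prime factor has no very large prime factor.

## 2 Problem Definition and Setting

We first make the link with label inference precise. Index $N$ datapoints by a set $A$ of positive integers. For datapoint $a$, predict class $k\in\{0,\dots,K-1\}$ with probability $a^k/\sum_{j<K}a^j$. The log-loss on the labeling $\sigma$ is
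$$\frac1N\sum_{a\in A}\ln\sum_{j<K}a^j-\frac1N\ln\prod_{a\in A}a^{\sigma_a}.$$
The first term does not depend on $\sigma$. Thus $f_K(n)$ is the largest number of labels that one exact score can always reveal, using predictions of this form with $A\subseteq[n]$.

**Relations.** A *relation* on $A$ is a nonzero vector $c\in\mathbb Z^A$ with $\prod_a a^{c_a}=1$. The set $A$ is $K$-separating exactly when it has no relation with all $|c_a|\le K-1$. By unique factorization, a union of $K$-separating sets is $K$-separating if no prime divides elements of two different sets. We call such sets *blocks*.

**Graph Model.** Our graphs may have loops and parallel edges. A loop is a cycle of length one, and two parallel edges form a cycle of length two. For a graph $G=(V,E)$ and $\sigma\in\mathbb Z^E$, let $\deg_\sigma(v)$ be the sum of $\sigma_e$ over the edges at $v$, with loops counted twice. We use three parameters:

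- $\rho_K(G)$ is the largest number of labelings in $\{0,\dots,K-1\}^E$ that have the same vector $\deg_\sigma$.
- $\mu(G)=|E|-|V|+(\text{number of components})$ is the cyclomatic number.
- $\nu(G)$ is the largest number of vertex-disjoint odd cycles.

Over components, $\rho_K$ is multiplicative, while $\mu$ and $\nu$ are additive. Deleting edges cannot increase $\rho_K$.

For $2\le a\le n$, let $P_1(a)\ge P_2(a)$ be the two largest prime factors of $a$, counted with multiplicity. Set $P_2(a)=1$ if $a$ is prime. We call $P_1(a)P_2(a)$ the *head* of $a$, and $a/(P_1(a)P_2(a))$ its *tail*. Note that $P_2(a)\le n^{1/2}$, and that every prime factor of the tail is at most $n^{1/3}$.

A separating set $A\subseteq[n]$ cannot contain $1$. Its graph $G_A$ has as vertices the number $1$ and the primes up to $n$. For each $a\in A$, it has one edge joining $P_1(a)$ and $P_2(a)$.

**Related Work.** Erdős (1966) proved that $f(n)\le\pi(n)+O(\pi(n^{1/2}))$ by counting the possible factorizations of subset products. His question about the second term also appears in Erdős (1969), and is Problem 795 at erdosproblems.com. He further suggested that the optimum might consist of prime powers whose exponents have distinct subset sums. This would make the third term $\pi(n^{1/4})$.

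Raghavan (2025), the closest work to ours, answered the question and refuted the suggestion. Our graph $G_A$ is a variant of his prime factorization graph. We also take from him the idea of comparing equal-degree subgraphs with the valuations at small primes, and the observation that two intersecting odd cycles contain an even circuit. He deletes short even circuits and then applies a girth bound, and balancing these steps gives the exponent $5/12$. We count equal-degree subgraphs directly. The double counting in Lemma 1 adapts the classical lower bound for Eulerian orientations (see Schrijver, 1983).

**Additional Notation.** We put $y=n^{1/3}$ and assume throughout that $n$ is sufficiently large. This threshold and all implied constants are absolute. We use Chebyshev's estimate $\pi(x)=\Theta(x/\log x)$ and the Prime Number Theorem freely.

## 3 Separating Sets from Blocks of Primes

We begin with the lower bounds. Missing details from this section are in Appendix A.

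### 3.1 Distinct Subset Products from Pairs of Small Primes

Erdős's example uses two elements for each prime up to $n^{1/2}$, and one for each larger prime. We gain one element for every two primes up to $y$.

**Theorem 1.** $f(n)\ge\pi(n)+\pi(n^{1/2})+\lfloor\pi(y)/2\rfloor$.

*Proof.* For distinct primes $q,r\le y$ and a prime $p\in(n^{1/2},n^{2/3}]$, consider the block
$$\{p,\ pq,\ pr,\ qr,\ q^3,\ r^3\}\subseteq[n].$$
Suppose that $c_1,\dots,c_6\in\{-1,0,1\}$ are the coefficients of a relation, in this order. The exponent of $q$ gives $c_2+c_4+3c_5=0$, so $c_5=0$ and $c_2=-c_4$. In the same way, $c_6=0$ and $c_3=-c_4$. The exponent of $p$ now gives $c_1=2c_4$. Hence all coefficients vanish, a contradiction.

Form $\lfloor\pi(y)/2\rfloor$ such blocks on disjoint sets of primes. For each unused prime $p\le n$, add the block $\{p,p^2\}$ if $p\le n^{1/2}$, and the block $\{p\}$ otherwise. Each six-element block replaces the five elements $p,q,q^2,r,r^2$ of Erdős's example. ∎

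As an example, for $n=27$ the construction gives
$$\{7,14,21,6,8,27\}\cup\{5,25\}\cup\{11,13,17,19,23\}.$$
This set has $13$ elements, while $\pi(27)+\pi(\sqrt{27})=12$. Suppose the observed product is $2268=2^2\cdot3^4\cdot7$. The exponent of $2$ shows that $14$ and $6$ are present and $8$ is absent. The exponent of $3$ then shows that $27$ is present and $21$ is absent. Finally, the exponent of $7$ shows that $7$ is absent.

### 3.2 Extension to Squarefree Sets

Cubes are not available for squarefree sets. We use the lines of the Fano plane in their place, which gives a block of $14$ squarefree integers on seven small primes and three large ones.

**Theorem 2.** $h(n)\ge\pi(n)+\frac12\pi(n^{1/2})+\frac1{14}\pi(y)-O(n^{3/10})$.

### 3.3 Extension to the Multiclass Case

**Theorem 3.** For every $K\ge3$, we have $f_K(n)\ge\pi(n)+\big\lfloor\pi(y)/\lceil\log_2K\rceil\big\rfloor$.

*Proof.* Let $k=\lceil\log_2K\rceil$. For distinct primes $r_1,\dots,r_k\le y$, consider the $k+1$ integers
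$$r_1,\quad r_1^2r_2,\quad\dots,\quad r_{k-1}^2r_k,\quad r_k^2,$$
all of which lie in $[n]$. A relation $(c_0,\dots,c_k)$ satisfies $c_{i-1}=-2c_i$ for $1\le i\le k$. Thus $c_k\ne0$ and $|c_0|\ge2^k\ge K$, so the block is $K$-separating. Take $\lfloor\pi(y)/k\rfloor$ such blocks on disjoint sets of primes, together with all unused primes up to $n$. ∎

## 4 Optimality of the Constructions

We now show that the three remainders above have the correct order. Missing details from this section are in Appendix B.

Let $A\subseteq[n]$ be $K$-separating. For a prime $r$, let $D_r$ be the exponent of $r$ in the product of the tails of all elements of $A$. Labelings with the same degree vector in $G_A$ give the same product of heads, so they must give different products of tails. In a product of tails, the exponent of $r$ lies between $0$ and $(K-1)D_r$. Therefore
$$\rho_K(G_A)\le\prod_{r\le y}\big(1+(K-1)D_r\big).\tag{2}$$
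We estimate the two sides in turn.

### 4.1 Labelings with Equal Degrees

An even cycle has two alternating labelings with equal degrees, so $m$ edge-disjoint even cycles give $\rho_2\ge2^m$. This is too weak for us, since a cubic graph of logarithmic girth has only $O(\mu/\log\mu)$ edge-disjoint cycles. The next lemma avoids this loss.

**Lemma 1.** Every bipartite graph $B$ satisfies $\rho_2(B)\ge(9/8)^{\mu(B)}$.

*Proof.* Removing a vertex of degree at most one does not change $\mu$. We may therefore assume that $B$ is connected and that every degree $d_v$ is at least two. Put $k_v=\lceil d_v/2\rceil$, and let $\omega$ be the number of vertices of odd degree.

A *pairing system* splits the edges at each vertex into pairs, leaving one edge unpaired if the degree is odd. There are $\prod_v(2k_v-1)!!$ pairing systems. Each decomposes the edges into $\omega/2$ open trails and some closed trails. The closed trails have even length, since $B$ is bipartite.

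Call a binary labeling *compatible* with a system if paired edges get different labels. Each trail can be labeled in two ways, so each system has at least $2^{\max(1,\omega/2)}$ compatible labelings. A compatible labeling is *balanced*, meaning that $\deg_\sigma(v)\in\{\lfloor d_v/2\rfloor,\lceil d_v/2\rceil\}$ for all $v$. Conversely, each balanced labeling is compatible with exactly $\prod_vk_v!$ systems. The number of balanced labelings is thus at least
$$2^{\max(1,\omega/2)}\prod_v\frac{(2k_v-1)!!}{k_v!}.$$

If $\omega=0$, these labelings all have the same degree vector. If $\omega>0$, they have at most $2^{\omega-1}$ degree vectors, because the sum of the degrees is even. In both cases $\rho_2(B)\ge2\prod_vg(d_v)$, where
$$g(2k)=\frac{(2k-1)!!}{k!},\qquad g(2k-1)=\frac{(2k-1)!!}{\sqrt2\,k!}.$$
We have $g(2)=1$, $g(3)=(9/8)^{1/2}$, and $g(d+2)\ge\frac32g(d)$. Hence $g(d)\ge(9/8)^{(d-2)/2}$ for all $d\ge2$. Since $\sum_v(d_v-2)/2=\mu(B)-1$, we obtain $\rho_2(B)\ge2(9/8)^{\mu(B)-1}\ge(9/8)^{\mu(B)}$. ∎

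Lemma 1 fails for general graphs. For instance, a tree with one loop at each vertex has $\rho_2=1$. The following lemma shows that vertex-disjoint odd cycles are the only obstruction, and that a third label removes it except for one cycle per component.

**Lemma 2.** Every graph $G=(V,E)$ satisfies

(a) $\rho_2(G)\ge2^{(\mu(G)-\nu(G))/256}$;

(b) $\rho_3(G)\ge2^{(|E|-|V|)/256}$.

The proof cuts a spanning tree into pieces. If many non-tree edges join different pieces, we apply Lemma 1. Otherwise, many pieces can be relabeled independently of each other.

### 4.2 Information Carried by the Tails

The trivial bound $D_r\le n\log_2n$ allows each prime up to $y$ to carry about $\log_2 n$ bits. We show that, on average, it carries only $O(1)$.

**Lemma 3.** If $A\subseteq[n]$ has distinct subset products, then $\sum_{r\le y}\log_2(1+D_r)=O(\pi(y))$.

*Proof.* Put $z=n^{1/4}$ and $Z=\pi(z)\log_2(1+n\log_2n)$. Then $Z=O(z)=o(\pi(y))$. The primes up to $z$ contribute at most $Z$ to the sum.

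We first claim that, for every $x\ge y$, at most $4\pi(x)$ elements of $A$ have all their prime factors at most $x$. This is a count of the kind used by Erdős (1966). Suppose there are $m$ such elements, and let $W_p$ be the exponent of $p$ in their product. An integer in $[n]$ has at most three prime factors above $z$, so $\sum_{p>z}W_p\le3m$. Counting subset products and applying the AM–GM inequality, we get
$$2^m\le2^Z\prod_{z<p\le x}(1+W_p)\le2^Z\Big(1+\frac{3m}{\pi(x)}\Big)^{\pi(x)}.$$
So $u=m/\pi(x)$ satisfies $u-\log_2(1+3u)\le Z/\pi(y)=o(1)$. For $u\ge4$, the left side is at least $4-\log_213>0$. This proves the claim.

For $j\ge0$, let $I_j$ be the set of primes $r>z$ with $2^{-j-1}y<r\le2^{-j}y$. If $I_j$ is nonempty, then $2^{-j}y>z$. Chebyshev's estimate therefore gives $|I_j|=O(2^{-j}\pi(y))$.

A tail has at most one prime factor above $z$, counted with multiplicity. If the tail of $a$ is divisible by $r\in I_j$, then $P_1(a)\le n/r^2\le4^{j+1}y$. By the claim,
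$$\sum_{r\in I_j}D_r\le4\pi(4^{j+1}y)=O(4^j\pi(y)).$$
For every $D\ge0$, we have $\log_2(1+D)\le3j+\log_2(1+8^{-j}D)\le3j+2\cdot8^{-j}D$. It follows that
$$\sum_{r\in I_j}\log_2(1+D_r)=O\big((j+1)2^{-j}\pi(y)\big).$$
Summing over $j$ completes the proof. ∎

### 4.3 The Upper Bound for Distinct Subset Products

We can now prove our main result. Together with Theorem 1, it establishes (1).

**Theorem 4.** $f(n)\le\pi(n)+\pi(n^{1/2})+O(\pi(y))$.

*Proof.* Let $A\subseteq[n]$ have distinct subset products. The graph $G_A$ has $|A|$ edges and $\pi(n)+1$ vertices, so $\mu(G_A)\ge|A|-\pi(n)$. Lemma 2(a), inequality (2) and Lemma 3 give
$$|A|-\pi(n)-\nu(G_A)\le256\log_2\rho_2(G_A)=O(\pi(y)).\tag{3}$$
Let $M$ consist of $1$ and the primes up to $n^{1/2}$. Every edge has an endpoint in $M$, so every cycle meets $M$. Hence $\nu(G_A)\le\pi(n^{1/2})+1$. ∎

### 4.4 Extension to Squarefree Sets and to the Multiclass Case

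**Theorem 5.** $h(n)\le\pi(n)+\frac12\pi(n^{1/2})+O(\pi(y))$.

*Proof.* If the elements of $A$ are squarefree, then $G_A$ has no loops, so every odd cycle has length at least three. No two vertices outside $M$ are adjacent. Every odd cycle therefore contains at least two vertices of $M$, and $\nu(G_A)\le|M|/2$. Now apply (3). ∎

**Theorem 6.** For every $K\ge3$, we have $f_K(n)\le\pi(n)+O(\pi(y)/\log K)$.

For bounded $K$, this follows by using Lemma 2(b) in place of Lemma 2(a). The factor $\log K$ requires an additional pigeonhole argument, given in Appendix B.2.

## 5 Conclusion

In this paper, we showed that the third term in Erdős's problem on distinct subset products has order $n^{1/3}/\log n$, and we proved matching bounds for the squarefree and multiclass variants. These results also measure how much the prime-based attack on log-loss can be improved with integers of the same size.

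We do not know whether $(f(n)-\pi(n)-\pi(n^{1/2}))/\pi(n^{1/3})$ converges. Our results show that it is bounded and that its lower limit is at least $1/2$. The constant in our upper bound is large, and it would be interesting to know whether any construction beats $1/2$.

## References

Aggarwal, A., Kasiviswanathan, S. P., Xu, Z., Feyisetan, O., and Teissier, N. Label inference attacks from log-loss scores. In *International Conference on Machine Learning*, 2021. arXiv:2105.08266.

Erdős, P. Extremal problems in number theory II. *Matematikai Lapok*, 17:135–155, 1966.

Erdős, P. Some applications of graph theory to number theory. In *The Many Facets of Graph Theory*, pp. 77–82. Springer, 1969.

Huxley, M. N. On the difference between consecutive primes. *Inventiones Mathematicae*, 15:164–170, 1972.

Raghavan, R. Sharp bounds for sets with distinct subset products. arXiv:2501.02695, 2025.

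Schrijver, A. Bounds on the number of Eulerian orientations. *Combinatorica*, 3:375–380, 1983.

---

## Appendix A: Missing Details from Section 3

We use the Prime Number Theorem in short intervals, in the following form.

**Lemma 4 (Huxley, 1972).** Fix $\theta\in(7/12,1)$. As $x\to\infty$, we have $\pi(x+\ell)-\pi(x)=(1+o(1))\,\ell/\ln x$, uniformly for $x^\theta\le\ell\le x$.

**Restatement of Theorem 2.** $h(n)\ge\pi(n)+\frac12\pi(n^{1/2})+\frac1{14}\pi(y)-O(n^{3/10})$.

*Proof.* Put $x=n^{1/2}$. We use two kinds of blocks.

*Fano blocks.* Take seven primes $r_\alpha\le y$, indexed by the nonzero vectors $\alpha\in\mathbb F_2^3$, and three primes $p_1,p_2,p_3\in(2x,3x]$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb F_2^3$, and let $w=e_1+e_2+e_3$. The block consists of

- the seven products $r_\alpha r_\beta r_\gamma$ with $\alpha+\beta+\gamma=0$;
- the prime $r_w$;
- the six products $p_ir_w$ and $p_ir_{w+e_i}$, for $i=1,2,3$.

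These are $14$ squarefree integers in $[n]$. Suppose they have a relation with coefficients in $\{-1,0,1\}$. The exponent of $p_i$ shows that its two multiples have opposite coefficients $\pm\varepsilon_i$. Adding the exponents of all the $r_\alpha$ modulo $3$ then shows that the element $r_w$ has coefficient zero.

Next, multiply the exponent of $r_\alpha$ by $\alpha$ and add in $\mathbb F_2^3$. This gives $\sum_i\varepsilon_ie_i=0$, so every $\varepsilon_i$ is zero. Only the seven triple products remain. Their exponent vectors form the incidence matrix $F$ of the Fano plane. This matrix is nonsingular, because $FF^{\mathsf T}=2I+J$, where $J$ is the all-ones matrix. So there is no such relation.

We form $\lfloor\pi(y)/7\rfloor$ Fano blocks on disjoint sets of primes.

*Triangle blocks.* These follow Raghavan's construction. For distinct primes $p,q,q'$, consider $\{q,\ qq',\ pq,\ pq'\}$. In a relation with coefficients in $\{-1,0,1\}$, the two multiples of $p$ have opposite coefficients. Adding the exponents of $q$ and $q'$ modulo $2$ shows that the element $q$ has coefficient zero. Since $qq'$ and $q/q'$ are multiplicatively independent, there is no such relation.

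List the primes in $(y,\,x-x^{3/5}]$ in decreasing order and pair consecutive ones, leaving at most one unpaired. To the $j$th pair, assign the $j$th prime $p$ above $x$. We check that the resulting block lies in $[n]$.

Write the larger prime of the pair as $x-\ell$, so that $x^{3/5}\le\ell<x$. The interval $[x-\ell,x]$ contains at least $2j-1$ primes. It contains at most $(1+o(1))\ell/\ln x$ primes, by Lemma 4 when $\ell\le x/2$ and by the Prime Number Theorem otherwise. Applying Lemma 4 again gives $j\le\pi(x+\ell)-\pi(x)$, that is, $p\le x+\ell$. Every element of the block is therefore at most $(x+\ell)(x-\ell)\le n$. Moreover, $p<2x$, so $p$ occurs in no Fano block.

*Counting.* Add each unused prime up to $n$ as a block by itself. A Fano block has four more elements than primes, and a triangle block has one more. The total size is
$$\pi(n)+4\Big\lfloor\frac{\pi(y)}7\Big\rfloor+\Big\lfloor\frac{\pi(x-x^{3/5})-\pi(y)}2\Big\rfloor\ge\pi(n)+\frac{\pi(x)}2+\frac{\pi(y)}{14}-O(x^{3/5}).\qquad∎$$

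## Appendix B: Missing Details from Section 4

### B.1 Labelings with Equal Degrees

Call a nonzero vector $c\in\mathbb Z^E$ *null* if $\deg_c(v)=0$ for all $v$. Its positive and negative parts are distinct labelings with equal degrees. Choosing one of the two parts for each of several null vectors gives the following.

> $(*)$ If $G$ has $m$ null vectors with disjoint supports and entries of absolute value at most $K-1$, then $\rho_K(G)\ge2^m$.

We first record where null vectors can be found.

**Lemma 5.** (a) If a graph contains an even cycle, or two distinct odd cycles with a common vertex, then it has a null vector with entries in $\{-1,0,1\}$.

(b) A connected graph with two distinct cycles has a null vector with entries in $\{-2,\dots,2\}$.

*Proof.* Adding $+1$ and $-1$ alternately along a closed walk of even length gives a vector with all degrees zero. This vector is nonzero if some edge is used exactly once.

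(a) An even cycle is such a walk. So is the union of two edge-disjoint odd cycles with a common vertex. If two distinct cycles share an edge, their union contains two vertices joined by three internally disjoint paths. Two of these paths have the same parity, and they form an even cycle.

(b) By (a), we may assume that the two cycles are odd and vertex-disjoint. Join them by a shortest path. Walk around the first cycle, along the path, around the second cycle, and back along the path. This walk has even length, and it uses each cycle edge once and each path edge twice. ∎

**Restatement of Lemma 2.** Every graph $G=(V,E)$ satisfies (a) $\rho_2(G)\ge2^{(\mu(G)-\nu(G))/256}$ and (b) $\rho_3(G)\ge2^{(|E|-|V|)/256}$.

*Proof.* We may assume that $G$ is connected. Fix a spanning tree $T$. Each of the $\mu=\mu(G)$ non-tree edges closes a unique cycle with $T$, called its fundamental cycle.

*Step 1: selecting edges.* For (a), let each non-tree edge with an even fundamental cycle form a group by itself. Among the other non-tree edges, take a maximal collection of disjoint pairs whose two fundamental cycles share a vertex, and let each pair be a group. The ungrouped edges have vertex-disjoint odd fundamental cycles. So the number $t$ of groups is at least $(\mu-\nu(G))/2$. Let $S$ be the union of the groups.

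For (b), put $t=\lfloor\mu/2\rfloor\ge(|E|-|V|)/2$, and let $S$ be any set of $2t$ non-tree edges.

In both cases $|S|\le2t$, and it suffices to prove a lower bound of $2^{t/128}$. We may assume that $t\ge1$.

*Step 2: cutting the tree.* For each of the $2|S|$ ends of the edges in $S$, attach a new leaf, called a *mark*, to the corresponding vertex of $T$. Root the tree at an original vertex.

While at least $32$ marks remain, choose a deepest vertex $v$ with at least $32$ marks below it. Each branch from $v$ through one of its children holds at most $31$ marks. Hence some union of these branches holds between $32$ and $62$ marks. Declare this union, including $v$, to be a *cluster*, and remove it from the tree while keeping $v$. When fewer than $32$ marks remain, the remaining tree is the last cluster.

The clusters are edge-disjoint subtrees, and each mark lies in exactly one of them. Their number $k$ satisfies
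$$k\le1+2|S|/32\le1+t/8.$$
Call an edge of $S$ *inner* if its two marks lie in the same cluster, and *crossing* otherwise. A cluster has at most $31$ inner edges. The tree path of the fundamental cycle of an inner edge lies inside its cluster.

*Step 3: at least $t/2$ edges are crossing.* Take vertex-disjoint copies of the clusters, without the marks. Attach each end of each crossing edge to the copy of its vertex in the cluster that holds its mark. Give each cluster one of its two proper $2$-colorings, independently and uniformly at random. Each crossing edge joins different colors with probability $1/2$. For some choice of colorings, at least $t/4$ crossing edges do so.

These edges and the $k$ trees form a bipartite graph $B$ with
$$\mu(B)\ge t/4-(k-1)\ge t/8.$$
The edges of $B$ correspond to distinct edges of $G$. Extend a labeling of $B$ by zero to $G$. The degree of a vertex of $G$ is then the sum of the degrees of its copies. By Lemma 1,
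$$\rho_3(G)\ge\rho_2(G)\ge\rho_2(B)\ge(9/8)^{t/8}\ge2^{t/128}.$$

*Step 4: fewer than $t/2$ edges are crossing.* For (a), more than $t/2$ groups consist only of inner edges. Each of these groups uses at most two clusters, and each cluster is used by at most $31$ of them. We can therefore greedily choose at least $t/124$ of these groups so that no two use the same cluster. By Lemma 5(a), the fundamental cycles of each chosen group support a null vector with entries in $\{-1,0,1\}$. These supports are disjoint, so $(*)$ proves (a).

For (b), there are more than $3t/2$ inner edges. Clusters with exactly one inner edge account for at most $k\le9t/8$ of them. So at least $(3t/8)/31\ge t/128$ clusters have two or more inner edges. Apply Lemma 5(b) to each such cluster together with its inner edges. Then $(*)$ proves (b). ∎

### B.2 The Multiclass Case

**Restatement of Theorem 6.** For every $K\ge3$, we have $f_K(n)\le\pi(n)+O(\pi(y)/\log K)$.

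*Proof.* Let $A\subseteq[n]$ be $K$-separating, and put $\Lambda=\prod_{r\le y}(1+D_r)$. Since $A$ is also $2$-separating, Lemma 3 gives $\log\Lambda=O(\pi(y))$. Since $A$ is $3$-separating, Lemma 2(b) and inequality (2) give
$$2^{(|A|-\pi(n)-1)/256}\le\rho_3(G_A)\le2^{\pi(y)}\Lambda.$$
This proves the theorem for $3\le K\le9$.

Now let $K\ge10$. We eliminate most of the large primes and then apply the pigeonhole argument of Siegel's lemma. Represent each $a\in A$ by the pair $(\mathbf h,\mathbf t)$ of exponent vectors of its head and its tail. This list of pairs has three properties:

1. Every pair has $\|\mathbf h\|_1\le2$.
2. For every prime $p$, the sum of $|\mathbf t_p|$ over the list is at most $D_p$. Here $D_p=0$ for $p>y$.
3. The vectors $\mathbf h+\mathbf t$ satisfy no nontrivial integer linear relation with coefficients of absolute value at most $K-1$.

Let $H_p$ be the sum of $|\mathbf h_p|$ over the current list. Call a prime $p>y$ *active* if $H_p>0$. While some active prime $p$ has $H_p\le2$, do the following. If only one pair has $\mathbf h_p\ne0$, delete it. Otherwise, exactly two pairs have $\mathbf h_p=\pm1$. Replace them by their sum or their difference, whichever cancels this coordinate.

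Each step preserves the three properties. It shortens the list by one and reduces the number of active primes by at least one. Suppose that the process ends with $m$ pairs and $b$ active primes, and put $s=m-b-\pi(y)$. At the start there were at most $\pi(n)-\pi(y)$ active primes, so
$$s\ge|A|-\pi(n).$$
At the end, $3b\le\sum_pH_p\le2m$. Hence $m\le3(m-b)=3(s+\pi(y))$.

By the third property, the $K^m$ combinations of the vectors $\mathbf h+\mathbf t$ with coefficients in $\{0,\dots,K-1\}$ are distinct. They are supported on the $b$ active primes and the primes up to $y$. The number of values taken by coordinate $p$ is at most
$$1+(K-1)(H_p+D_p)\le K\max(1,H_p)(1+D_p)\le K\,3^{H_p/3}(1+D_p),$$
where the last step uses that $H_p$ is a nonnegative integer. Therefore $K^m\le K^{b+\pi(y)}3^{2m/3}\Lambda$, which gives
$$(K/9)^s\le9^{\pi(y)}\Lambda.$$
Since $\log(K/9)=\Omega(\log K)$ for $K\ge10$, we conclude that $|A|-\pi(n)\le s\le O(\pi(y)/\log K)$. ∎
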